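\documentclass[12pt]{article}

\usepackage{amsthm,amsfonts,amsmath,dsfont}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dtv}{d_{\mathrm{TV}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Making sums of bounded random vectors \\ nearly normal in any dimension using smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adding noise to a random variable can halve a tail bound at one chosen threshold. We show that for sums of bounded vectors, noise can give every event nearly its normal probability. Let $S$ be a sum of $n$ independent, centered vectors in the Euclidean unit ball, with covariance $V$. For $0<\gamma\leq1$ and $0<\delta\leq1/2$, there is centered noise $U$, independent of $S$, such that $S+U$ is within $\delta$ in total variation of a normal with covariance $(1+\gamma)V+C\gamma^{-2}\ln(n/\delta)I$. The constant $C$ does not depend on the dimension, and the power of $\gamma$ is optimal. For sample averages with $n\geq C\gamma^{-2}\ln(n/\delta)$, the same accuracy is reached by noise computed from the data, without knowing their distribution or mean. A consequence that involves no noise is a dimension-free normal bound on the chance that a martingale with bounded steps and bounded predictable covariance leaves a closed convex set.
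\end{abstract}

\section{Introduction}

Tail inequalities are needed because a sum of random variables is only roughly normal. Huber~\cite{huber2019} showed that independent uniform noise cuts the Markov, Chebyshev, and Chernoff bounds in half. The noise has mean zero, so it can be applied to a Monte Carlo estimate without causing bias. Ramdas and Manole~\cite{ramdasm} gave further randomized forms of these inequalities. In each case the result is a better bound on the chance of a tail event.

Here we ask whether a little noise can instead make the sum normal, up to a negligible error. That would handle all thresholds, all norms, and all other events at once.

Throughout, $|x|$ is the Euclidean norm on $\real^d$, $A\preceq B$ means that $B-A$ is positive semidefinite, and $\dtv$ is total variation distance. We always take
\[
0<\gamma\leq 1,\qquad 0<\delta\leq 1/2,\qquad L=\ln(n/\delta).
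\]
The letters $C$ and $c$ denote positive absolute constants. Our value of $C$ is very large, and we have not tried to reduce it.

\paragraph{The central limit theorem}
Consider $n$ independent copies of a centered vector with covariance $I$ and length $O(\sqrt d)$. For their standardized sum, the bound of Bentkus~\cite{bentkus} over convex sets is small when $n\gg d^{7/2}$. The Wasserstein bounds of Zhai~\cite{zhai} and of Eldan, Mikulincer, and Zhai~\cite{emz} are small when $n\gg d^2$, up to logarithms. Much larger $d$ is possible for special sets such as rectangles, under conditions on the coordinates~\cite{cck}. These errors all decay like a power of $n$.

In total variation there need be no convergence at all. Even after normal noise as large as the sum is added, the distance can tend to 1 whenever $n=o(d^2)$ (see Section~\ref{SEC:sum}).

\paragraph{Sums}
Better noise removes this obstacle. Let $S$ be a sum of $n$ independent centered vectors of length at most 1, let $V=\cov(S)$, and suppose
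\begin{equation}
\label{EQN:main}
\Gamma\succeq(1+\gamma)V+C\gamma^{-2}L\,I.
\end{equation}
Theorem~\ref{THM:sum} gives centered noise $U$, independent of $S$, with $\dtv(S+U,\normal(0,\Gamma))\leq\delta$. In the setting of the previous paragraph, the noise has a vanishing share of the variance in every direction as soon as $n\gg dL$. Cram\'er's theorem~\cite{cramer} rules out $\delta=0$ unless $S$ is constant. We show that the power $\gamma^{-2}$ is optimal, and that the factor $L$ is needed up to $(\ln L)^2$.

\paragraph{Sample averages}
That noise depends on the distributions of the terms, which a Monte Carlo user does not know. Theorem~\ref{THM:average} uses only the data. Given $n\geq C\gamma^{-2}L$ samples in the unit ball with unknown mean $\mu$ and covariance at most $\Sigma$, it returns an unbiased estimate within $\delta$ of $\normal(\mu,\Gamma)$. Here $\Gamma$ is any matrix chosen in advance with $\Gamma\succeq(1+\gamma)\Sigma/n+C\gamma^{-2}Ln^{-2}I$. So every procedure for a normal vector of known covariance can be run on bounded data, with its error probabilities changed by at most $\delta$. Martingale dependence is allowed.

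\paragraph{Removing the noise}
As in~\cite{huber2019}, part of the gain survives without the noise. Consider a martingale with steps of length at most 1 and total predictable covariance at most $V$. Under~\eqref{EQN:main}, Theorem~\ref{THM:convex} bounds the chance that it leaves a closed convex set $B$ within $n$ steps by $3\prob(G\notin B)+\delta$, where $G\sim\normal(0,\Gamma)$.

\paragraph{Earlier work}
For a scalar mean, Huber~\cite{huberGBAS} used a Poisson process and a random number of samples to obtain a relative error with known distribution. Lou, Bresler, and Pananjady~\cite{lou} approximately convert certain known noise distributions into others by repairing signed kernels. Subtracting an estimated covariance from injected normal noise is a known device in stochastic gradient sampling~\cite{ahn,das}. Ramdas and Martinez-Taboada~\cite{ramdasmt} spend a variance budget on observed squares to obtain valid confidence sets that approach the normal ones in fixed dimension.

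Those covariance corrections cancel the second order term of the error. Ours cancel the terms of every order, which is what removes the dimension. Martingale embeddings such as those of~\cite{emz} also lead to a cancellation of this kind, but they use the distribution of the terms, and in general the resulting noise is not independent of the sum. We do not know of earlier results like Theorems~\ref{THM:sum} and~\ref{THM:average}. Other tools are credited where they are used.

\section{Smoothing with a covariance budget}

Start with the distribution $\normal(0,\Gamma)$. At each step, move its mean by a random vector $W$, and pay for the move by taking a random positive semidefinite matrix $\Delta$ out of its covariance. This multiplies the moment generating function by
\[
\mean\exp(\theta\cdot W-\theta^T\Delta\theta/2),
\]
which we call the {\em transform} of $(W,\Delta)$. Say that the pair is {\em neutral at scale $s$} if its transform is 1 for all real $\theta$ near 0, and there is a random variable $R\geq0$ with
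\begin{equation}
\label{EQN:scale}
|W|\leq sR,\qquad \tr\Delta\leq s^2R,\qquad \mean e^R\leq3.
\end{equation}

A neutral step can overdraw the budget. The first lemma shows that a modest reserve makes the resulting error exponentially small. Its proof compares Hermite expansions, as in~\cite{wuyang}, and treats negative variance as imaginary noise, as in~\cite{stefanski}. We use $\normal(y,\Gamma)$ for both the distribution and its density, and $Z$ for a standard normal vector independent of everything else.

\begin{lemma}
\label{LEM:step}
Let $(W,\Delta)$ be neutral at scale $s$, let $K$ be a positive integer, and let $\Gamma\succeq100s^2KI$. Then
\[
\big\|\mean[\normal(W,\Gamma-\Delta)\ind(R\leq K)]-\normal(0,\Gamma)\big\|_1\leq4e^{-K/2}.
\]
\end{lemma}

\begin{proof}
After applying $\Gamma^{-1/2}$, we may assume that $\Gamma=I$ and $s=1/(10\sqrt K)$. Let $\phi$ be the standard normal density. The Hermite polynomials $H_\alpha=(-\partial)^\alpha\phi/\phi$ are orthogonal under $\phi$, with squared norms $\alpha!$. For $\xi\in\mathbb C^d$, put
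\[
h_k(\xi)=\frac{(-\xi\cdot\nabla)^k\phi}{k!}=\sum_{|\alpha|=k}\frac{\xi^\alpha}{\alpha!}H_\alpha\phi .
\]
The Cauchy--Schwarz inequality gives $\|h_k(\xi)\|_1\leq|\xi|^k/\sqrt{k!}$.

Take $\xi=W+\mathrm i\Delta^{1/2}Z$, and let $\mean_Z$ average over $Z$ only. Diagonalizing $\Delta$ and using Minkowski's inequality (Jensen's when $k=1$) shows that $\mean_Z|\Delta^{1/2}Z|^k\leq(k\tr\Delta)^{k/2}$. Hence
\begin{equation}
\label{EQN:moments}
\mean_Z|\xi|^k\leq s^k\big(R+\sqrt{kR}\big)^k .
\end{equation}
In particular $\mean|\xi|^k\leq(2s)^k\mean(R+k/2)^k\leq3(2s\sqrt e)^kk!$. So $\mean e^{\theta\cdot\xi}$ can be expanded term by term near 0. It equals the transform, so $\mean\xi^\alpha=0$ for all $\alpha\neq0$. Therefore
\begin{equation}
\label{EQN:low}
\mean\sum_{k\leq K}h_k(\xi)=\phi .
\end{equation}

If $R\leq K<k$, then~\eqref{EQN:moments} and $k!\geq(k/e)^k$ give
\[
\mean_Z\|h_k(\xi)\|_1\leq(2s\sqrt{eK})^k\leq e^{-k}.
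\]
So when $R\leq K$, the series $\sum_k\mean_Zh_k(\xi)$ converges in $L^1$. Its Fourier transform at $t$ is $\exp(\mathrm it\cdot W-t^T(I-\Delta)t/2)$, and so its sum is $\normal(W,I-\Delta)$. If instead $k\leq K<R$, then~\eqref{EQN:moments} and $k!\leq K^k$ give
\[
\mean_Z\|h_k(\xi)\|_1\leq(2sR)^k/\sqrt{k!}\leq(R/5)^k/k!.
\]
By~\eqref{EQN:low}, the difference in the lemma equals
\[
\mean\Big[\ind(R\leq K)\sum_{k>K}h_k(\xi)\Big]-\mean\Big[\ind(R>K)\sum_{k\leq K}h_k(\xi)\Big].
\]
Its norm is at most $e^{-K}+\mean[e^{R/5}\ind(R>K)]\leq e^{-K}+3e^{-4K/5}$.
\end{proof}

To take many steps, we must control the total amount spent. We use a consequence of Lieb's concavity theorem~\cite[Corollary 3.3]{tropp}: for a fixed symmetric matrix $H$ and a random symmetric matrix $Q$ with $e^Q$ integrable,
\begin{equation}
\label{EQN:lieb}
\mean\tr\exp(H+Q)\leq\tr\exp(H+\ln\mean e^Q).
\end{equation}
The dimension is removed from the resulting tail bound by a device of Hsu, Kakade, and Zhang~\cite{hkz}. Write $H_+$ for the positive part of $H$.

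\begin{lemma}
\label{LEM:many}
Let $s\geq2$, and let $(W_i,\Delta_i,R_i)_{i\leq n}$ be adapted to a filtration $(\mathcal F_i)$. Suppose that given $\mathcal F_{i-1}$, the pair $(W_i,\Delta_i)$ is neutral at scale $s$, with $R_i$ in~\eqref{EQN:scale}, and
\[
\mean[\exp(\Delta_i/s^2)\mid\mathcal F_{i-1}]\preceq I+A_i/s^2.
\]
Here $A_i\succeq0$ is $\mathcal F_{i-1}$-measurable, $\tr A_i\leq2$, and $\sum_iA_i\preceq A$ for a fixed matrix $A$. Put $D=\sum_i\Delta_i$ and $K=\lceil2\ln(12n/\delta)\rceil$. If $\Gamma\succeq A+101s^2KI$, then
\[
Y=\sum_{i=1}^nW_i+(\Gamma-D)_+^{1/2}Z
\]
satisfies $\dtv(Y,\normal(0,\Gamma))\leq\delta$. Also $\prob(D\not\preceq\Gamma)\leq\delta$ and $\mean(D-\Gamma)_+\preceq\delta I$.
\end{lemma}

\begin{proof}
Let $M=s^{-2}\sum_i(\Delta_i-A_i)$, and let $\ell$ be its largest eigenvalue. Since $\ln Q\preceq Q-I$ for positive definite $Q$, and $\tr\exp$ is monotone, applying~\eqref{EQN:lieb} conditionally $n$ times gives $\mean\tr e^M\leq d$. Also $-\tr M\leq2n/s^2$, so
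\[
\mean\tr(e^M-M-I)\leq2n/s^2.
\]
The function $e^x-x-1$ is nonnegative, and is at least $e^x/2$ for $x\geq2$. Hence $\mean[e^\ell\ind(\ell\geq K)]\leq4n/s^2$. This gives
\[
\prob(\ell>K)\leq ne^{-K},\qquad s^2\mean(\ell-K)_+\leq4ne^{-K}.
\]
Because $D\preceq A+s^2\ell I$, the last two claims follow.

Let $D_i=\Delta_1+\cdots+\Delta_i$. Let $E_i$ be the event that $R_1,\ldots,R_i\leq K$ and $\Gamma-D_i\succeq100s^2KI$. These events decrease, $E_0$ is certain, and
\[
\prob(E_n^c)\leq3ne^{-K}+\prob(\ell>K)\leq4ne^{-K}.
\]
Define
\[
f_i=\mean[\normal(W_1+\cdots+W_i,\Gamma-D_i)\ind(E_i)].
\]
On $E_{i-1}$, apply Lemma~\ref{LEM:step} conditionally, with covariance $\Gamma-D_{i-1}$. This gives
\[
\|f_i-f_{i-1}\|_1\leq4e^{-K/2}+\prob(E_{i-1}\setminus E_i).
\]
Now $f_0=\normal(0,\Gamma)$, and the distribution of $Y$ is $f_n$ plus a measure of mass $\prob(E_n^c)$. The total error is at most $4ne^{-K/2}+8ne^{-K}\leq\delta$.
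\end{proof}

\section{Smoothing a single term}

We now need neutral pairs that spend little more than the covariance of the data. Suppose that each vector $x$ came with a pair whose transform is exactly $1+\theta\cdot x$. Since this is linear in $x$, averaging over any centered distribution would give 1. (Products of such linear factors go back to McLeish's proof of the martingale central limit theorem~\cite{mcleish}.) A generalized inverse Gaussian variable provides such a pair.

\begin{lemma}
\label{LEM:basic}
Let $t>0$ have density proportional to $t^{-5/2}\exp(-2/t-t/8)$, and let $w=2-t/2$. Then $\mean e^{t/8}=e/2$, and
\[
\mean\exp(zw-z^2t/2)=1+z\qquad\text{for all }z\geq-1/2.
\]
\end{lemma}

\begin{proof}
For $a>0$ and $v\geq0$, the Laplace transform of a Brownian passage time gives
\[
\int_0^\infty t^{-3/2}\exp\Big(-\frac{a^2}{2t}-\frac{v^2t}{2}\Big)\,dt=\frac{\sqrt{2\pi}}{a}e^{-av}.
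\]
Differentiating at $a=2$ shows that $J(v)=\int_0^\infty t^{-5/2}\exp(-2/t-v^2t/2)\,dt$ is a constant multiple of $(1+2v)e^{-2v}$. The two means in the lemma are $J(0)/J(1/2)$ and $e^{2z}J(z+1/2)/J(1/2)$.
\end{proof}

Here $\mean t=2$, so this pair spends twice what we want. The remedy is to use it only for terms of degree three and higher. Stretching a vector by $b$ multiplies a cubic term by $b^3$, but multiplies its cost only by $b^2$. So a correction made with probability about $b^{-3}$ costs about $1/b$ on average. For the rest of this section, set
\[
b=400/\gamma,\qquad s=4b.
\]

\begin{lemma}
\label{LEM:series}
Let $\Sigma\succeq0$ with $\tr\Sigma\leq1$. Suppose that for $|\theta|\leq1$,
\[
F(\theta)=1+\sum_{r}c_r\,\mean\prod_{j=1}^{k_r}(\theta\cdot Y_{r,j}),
\]
where the sum is countable, $k_r\geq3$, and $\sum_r|c_r|\leq9$. Suppose the vectors $Y_{r,j}$, which may be dependent, satisfy $|Y_{r,j}|\leq1$ and $\mean Y_{r,j}Y_{r,j}^T=\Sigma$. Then there is a pair $(U,\Delta)$ with transform $F(\theta)\exp(-\theta^T\Sigma\theta/2)$ for $|\theta|\leq1/(2b)$, and a variable $R$, such that
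\begin{gather}
1+|U|\leq sR,\qquad\tr\Delta\leq s^2R,\qquad\mean e^R\leq2.8,\label{EQN:size}\\
\mean\exp(\Delta/s^2)\preceq I+(1+\gamma)\Sigma/s^2.\label{EQN:cost}
\end{gather}
\end{lemma}

\begin{proof}
Select index $r$ with probability $|c_r|b^{-k_r}$, and set $k=k_r$. With the remaining probability, select nothing and set $k=0$. If $r$ is selected, draw the following independently:
\begin{itemize}
\item a copy $(Y_1,\ldots,Y_k)$ of $(Y_{r,1},\ldots,Y_{r,k})$;
\item signs $\epsilon_1,\ldots,\epsilon_k$, uniform subject to having product $\operatorname{sign}(c_r)$;
\item independent copies $(w_j,t_j)$, $j\leq k$, of the pair in Lemma~\ref{LEM:basic}.
\end{itemize}
With $T=t_1+\cdots+t_k$, let
\[
U=b\sum_{j=1}^k\epsilon_jw_jY_j,\qquad
\Delta=\Sigma+b^2\sum_{j=1}^kt_jY_jY_j^T,\qquad
R=1+\frac k2+\frac T8.
\]

Given the index, vectors, and signs, Lemma~\ref{LEM:basic} shows that $(U,\Delta-\Sigma)$ has transform $\prod_j(1+b\epsilon_j\,\theta\cdot Y_j)$. The product of the signs in any nonempty proper subset has mean zero. So averaging over the signs leaves
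\[
1+\operatorname{sign}(c_r)\,b^k\prod_j(\theta\cdot Y_j).
\]
Averaging over the vectors and the index gives $F(\theta)$.

The first two bounds in~\eqref{EQN:size} follow from $|w_j|\leq2+t_j/2$ and $\tr\Delta\leq1+b^2T$. For the third, Lemma~\ref{LEM:basic} gives $\mean e^R\leq e[1+9(e^{3/2}/(2b))^3]\leq2.8$.

Finally, $e^x-1\leq xe^x$, and the eigenvalues of $\Delta/s^2$ are at most $s^{-2}+T/16$. Also $\mean[\Delta\mid T]=(1+b^2T)\Sigma$. Therefore
\[
\mean\exp(\Delta/s^2)-I\preceq e^{1/s^2}\,\mean[e^{T/16}(1+b^2T)]\,\Sigma/s^2.
\]
The quantity in brackets is 1 when $k=0$, and is always at most $16b^2e^{T/8}$. So its mean is at most $1+144b^2(e/(2b))^3\leq1+362/b$. Since $e^{1/s^2}(1+362/b)\leq1+400/b$, this proves~\eqref{EQN:cost}.
\end{proof}

We apply this in two ways. The first makes independent noise from a known distribution. The second makes random weights that work for all distributions.

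\begin{lemma}
\label{LEM:independent}
Let $X$ be centered, with $|X|\leq1$ and covariance $\Sigma$. There is a triple $(U,\Delta,R)$, independent of $X$ and satisfying~\eqref{EQN:size} and~\eqref{EQN:cost}, such that $(X+U,\Delta)$ is neutral at scale $s$.
\end{lemma}

\begin{proof}
Let $m_j=\mean(\theta\cdot X)^j$. For $|\theta|\leq1$, put
\[
F(\theta)=\frac{\exp(\theta^T\Sigma\theta/2)}{\mean e^{\theta\cdot X}}
=e^{m_2/2}\sum_{p\geq0}\Big(-\sum_{j\geq2}\frac{m_j}{j!}\Big)^p .
\]
Expand this in monomials in $m_2,m_3,\ldots$. The absolute values of the coefficients sum to at most $\sqrt e/(3-e)<9$. The coefficient of $m_2$ is zero, so each remaining nonconstant monomial has degree at least 3 in $\theta$. A monomial $m_{j_1}\cdots m_{j_q}$ is the mean of $\prod_l(\theta\cdot X^{(l)})^{j_l}$ for independent copies $X^{(l)}$ of $X$. So Lemma~\ref{LEM:series} applies. Draw its triple independently of $X$. The transform of $(U,\Delta)$ is $1/\mean e^{\theta\cdot X}$, so that of $(X+U,\Delta)$ is 1.
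\end{proof}

\begin{lemma}
\label{LEM:weights}
There are scalar random variables $(\omega,\kappa,R)$, with distribution depending only on $\gamma$, such that
\[
|\omega|\leq sR,\quad1\leq\kappa\leq s^2R,\quad\mean e^R\leq2.8,\quad\mean\omega=1,\quad\mean(\omega-1)^2\leq\gamma.
\]
For every $|x|\leq1$, the pair $(\omega x,\kappa xx^T)$ has transform $1+\theta\cdot x$ for $|\theta|\leq1/(2b)$, and satisfies~\eqref{EQN:cost} with $\Sigma=xx^T$.
\end{lemma}

\begin{proof}
We have $(1+z)\exp(-z+z^2/2)=1+\sum_{k\geq3}c_kz^k$ with $\sum_k|c_k|\leq2e^{3/2}<9$. Apply Lemma~\ref{LEM:series} with $z=\theta\cdot x$ and every $Y_{r,j}=x$. Its construction gives $(x+U,\Delta)=(\omega x,\kappa xx^T)$, where
\[
\omega=1+b\sum_j\epsilon_jw_j,\qquad\kappa=1+b^2T.
\]
These do not depend on $x$, and the pair has the stated transform. For $|x|=1$, its first two derivatives at 0 give $\mean\omega=1$ and $\mean\omega^2=\mean\kappa$, while~\eqref{EQN:cost} gives $\mean\kappa\leq1+\gamma$.
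\end{proof}

\section{Smoothing a sum}
\label{SEC:sum}

Correcting each term, and then spending what is left of the budget on normal noise, gives the main result.

\begin{theorem}
\label{THM:sum}
Let $X_1,\ldots,X_n$ be independent centered vectors in $\real^d$ with $|X_i|\leq1$. Let $S$ be their sum, let $V=\cov(S)$, and let
\[
\Gamma\succeq(1+\gamma)V+C\gamma^{-2}\ln(n/\delta)I.
\]
Then there is a vector $U$, independent of $X_1,\ldots,X_n$, with $\mean U=0$ and $\cov(U)\preceq\Gamma-V+\delta I$, such that
\[
\dtv(S+U,\normal(0,\Gamma))\leq\delta.
\]
\end{theorem}

\begin{proof}
For each $i$, draw $(U_i,\Delta_i,R_i)$ from Lemma~\ref{LEM:independent}, independently of each other and of all the $X_j$. Put $D=\sum_i\Delta_i$ and
\[
U=\sum_iU_i+(\Gamma-D)_+^{1/2}Z.
\]
Apply Lemma~\ref{LEM:many} with $W_i=X_i+U_i$ and $A_i=(1+\gamma)\cov(X_i)$. Since $s=1600/\gamma$ and $K=O(L)$, its condition on $\Gamma$ holds for large enough $C$. This gives the bound on the distance.

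Differentiating the transform gives $\mean W_i=0$ and $\mean W_iW_i^T=\mean\Delta_i$. So $U$ is centered, and
\[
\cov(U)=\mean D-V+\mean(\Gamma-D)_+=\Gamma-V+\mean(D-\Gamma)_+ .
\]
The last term is at most $\delta I$ by Lemma~\ref{LEM:many}.
\end{proof}

As an illustration, let $Y_1,\ldots,Y_n$ be independent and centered, with covariance $I$ and $|Y_i|\leq\rho$. If $n\geq\rho^2L$, take $\gamma=(\rho^2L/n)^{1/3}$. After rescaling, there is independent centered noise $U$ with
\begin{equation}
\label{EQN:isotropic}
\dtv\Big(\frac{Y_1+\cdots+Y_n}{\sqrt n}+U,\ \normal\big(0,(1+(C+1)\gamma)I\big)\Big)\leq\delta.
\end{equation}
For $\rho=O(\sqrt d)$, the added variance tends to zero once $n\gg dL$.

Normal noise cannot do this. Let $n=dk$, and let each coordinate of $S$ be a sum of its own $k$ centered Bernoulli$(1/3)$ variables. Add $\normal(0,vI)$ with $v\leq k$, and standardize. The coordinates are independent, with third moments at least $c/\sqrt k$ and bounded sixth moments. So the sum of their cubes has mean at least $cd/\sqrt k$ and variance $O(d)$. For a standard normal vector, it has mean 0 and variance $15d$. By Chebyshev's inequality, the distance between the two vectors tends to 1 if $n=o(d^2)$.

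The next lemma shows that the second term in~\eqref{EQN:main} is close to the best possible, even on the line.

\begin{lemma}
\label{LEM:lower}
Let $d=1$, let $U$ be independent of $S$, and suppose $\dtv(S+U,G)\leq\delta$, where $G\sim\normal(0,\Gamma)$.
\begin{enumerate}
\item If $S$ is a centered Binomial$(n,1/3)$ variable and $\delta=n^{-6}$, then $\Gamma\geq V+cn^{2/3}$ for all large $n$.
\item If $S$ is a centered Binomial$(n,1/n)$ variable and $\delta=k^{-k}/12$ for an integer $2\leq k\leq n$, then $\Gamma\geq ck/\ln k$, although $V<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first part we may assume $\Gamma\leq V+n$. Since $|S|\leq n$, for large $n$ we have $\prob(|U|>2n)\leq\prob(|G|>n)+\delta\leq2\delta$. Let $U'=U\ind(|U|\leq2n)$. Then $S+U'$ is bounded by $3n$ and is within $3\delta$ of $G$. So their first four moments differ by $O(n^{-2})$, and their first four cumulants differ by $O(1/n)$. Cumulants add, so those of $U'$ satisfy
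\[
q_2=\Gamma-V+o(1),\qquad q_3=-2n/27+o(1),\qquad q_4=O(n).
\]
With $U_0=U'-\mean U'$, the Cauchy--Schwarz inequality gives
\[
q_3^2=\big(\mean[U_0(U_0^2-q_2)]\big)^2\leq q_2(q_4+2q_2^2).
\]
This forces $q_2\geq cn^{2/3}$.

For the second part, $\prob(S=-1)\geq1/4$ and $\prob(S=k-1)\geq k^{-k}/e$. Let $u$ be a median of $U$. Then
\[
\prob(G\leq u-1)\geq1/8-\delta\geq1/10,\qquad\prob(G\geq u+k-1)\geq\delta.
\]
So $u-1\geq-2\sqrt\Gamma$ and $u+k-1\leq\sqrt{2\Gamma\ln(1/\delta)}$. Subtracting gives the claim.
\end{proof}

By the first part, the exponent $1/3$ in the choice of $\gamma$ for~\eqref{EQN:isotropic} is optimal. Likewise, $\gamma^{-2}$ cannot be replaced by $\gamma^{-a}$ with $0\leq a<2$, since $\gamma=n^{-1/(1+a)}$ would then give $\Gamma-V=o(n^{2/3})$. By the second part, the added variance can be forced to have order $\ln(1/\delta)/(\ln\ln(1/\delta))^2$.

\section{Smoothing a sample average}

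Now suppose that the mean and distribution are unknown. The weights of Lemma~\ref{LEM:weights} make each sample contribute a factor $1+z$, where $z$ is linear in the unknown mean. A shift of the normal requires an exponential in $z$. A Poisson number $N$ of samples, with mean $\nu$, supplies it, because $\mean(1+z)^N=e^{\nu z}$. This is the identity behind the Poisson estimator~\cite{beskos}.

Given $\gamma$ and a target covariance $\Gamma$, set $g=\gamma/20$, $n_0=\lceil gn\rceil$, and $\nu=(1-3g)n$. The estimate is built as follows.
\begin{enumerate}
\item Let $m$ be the average of $X_1,\ldots,X_{n_0}$, and put $a_i=(X_{n_0+i}-m)/\nu$.
\item Draw $N$ from the Poisson distribution with mean $\nu$, and let $N'=\min(N,n-n_0)$.
\item Draw independent pairs $(\omega_i,\kappa_i)$ from Lemma~\ref{LEM:weights}, with $g$ in place of $\gamma$.
\item Return
\[
\hat\mu=m+\sum_{i\leq N'}\omega_ia_i+\Big(\Gamma-\sum_{i\leq N'}\kappa_ia_ia_i^T\Big)_+^{1/2}Z.
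\]
\end{enumerate}

\begin{theorem}
\label{THM:average}
Let $X_1,\ldots,X_n\in\real^d$ satisfy $|X_i|\leq1$ and
\[
\mean[X_i\mid X_1,\ldots,X_{i-1}]=\mu,\qquad\frac1n\sum_i\cov(X_i\mid X_1,\ldots,X_{i-1})\preceq\Sigma
\]
almost surely, for fixed $\mu$ and $\Sigma$. Suppose that $n\geq C\gamma^{-2}\ln(n/\delta)$ and
\[
\Gamma\succeq(1+\gamma)\frac\Sigma n+\frac{C\ln(n/\delta)}{\gamma^2n^2}I.
\]
Then $\mean\hat\mu=\mu$ and $\dtv(\hat\mu,\normal(\mu,\Gamma))\leq\delta$.
\end{theorem}

\begin{proof}
The estimate is unbiased because $\mean m=\mu$, $\mean a_i=0$, and the auxiliary variables are independent of the data.

A martingale in a Hilbert space that starts at 0 and takes $k$ steps of length at most $a$ ends at distance $r$ or more with probability at most $2\exp(-r^2/(2ka^2))$~\cite[Theorem 3.5]{pinelis}. So with probability at least $1-\delta/3$,
\begin{equation}
\label{EQN:pilot}
n|m-\mu|^2\leq8\ln(6/\delta)/g.
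\end{equation}
Condition on values of $X_1,\ldots,X_{n_0}$ for which this holds. Let $n'=n-n_0$ and $x_i=(X_{n_0+i}-m)/2$. Then $|x_i|\leq1$, and given the past, $x_i$ has mean $\eta=(\mu-m)/2$.

Realize $N$ as the number of points in $[0,\nu]$ of a Poisson process with standard exponential gaps $e_1,e_2,\ldots$. Let $u_i=(\nu-e_1-\cdots-e_i)_+$, and for $i\leq n'$ put
\[
W_i=\omega_ix_i\ind(e_i\leq u_{i-1})-\eta\min(e_i,u_{i-1}),\qquad
\Delta_i=\kappa_ix_ix_i^T\ind(e_i\leq u_{i-1}).
\]
Let $\mathcal F_i$ record the data and auxiliary variables through step $i$. Write $z=\theta\cdot\eta$ and $u=u_{i-1}$. By Lemma~\ref{LEM:weights}, for small $\theta$ the transform of $(W_i,\Delta_i)$ given $\mathcal F_{i-1}$ is
\[
e^{-(1+z)u}+\int_0^u(1+z)e^{-(1+z)r}\,dr=1.
\]
With $s=1600/g$, the variable $R_i+e_i/s$ satisfies~\eqref{EQN:scale}, since $2.8/(1-1/s)\leq3$. So the pair is neutral at scale $s$. By~\eqref{EQN:cost}, in Lemma~\ref{LEM:many} we can take
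\[
A_i=(1+g)\mean[x_ix_i^T\mid\mathcal F_{i-1}],\qquad A=\frac{(1+g)n}{4}\big(\Sigma+|m-\mu|^2I\big).
\]

Use the budget $\Gamma^*=\nu^2\Gamma/4$. Since $\nu^2\geq(1-6g)n^2$ and $(1-6g)(1+20g)\geq1+g$,
\[
\Gamma^*\succeq(1+g)n\Sigma/4+(C/6)\gamma^{-2}LI.
\]
By~\eqref{EQN:pilot}, for large $C$ this is enough to apply Lemma~\ref{LEM:many} with $\delta/3$. The resulting vector $Y$ is within $\delta/3$ of $\normal(0,\Gamma^*)$.

If $N<n'$, then $\sum_{i\leq n'}\min(e_i,u_{i-1})=\nu$, and so $\hat\mu-\mu=2Y/\nu$. For large $C$ we have $gn\geq1$, hence $n'\geq\nu+gn$. The Chernoff bound for the Poisson distribution then gives $\prob(N\geq n')\leq\exp(-g^2n/2)\leq\delta/3$. Adding the three errors completes the proof.
\end{proof}

No estimate can improve the leading term $\Sigma/n$ in general. Consider samples from $\{-1,1\}$ with mean either $n^{-1/2}$ or $-n^{-1/2}$. The distance between the two sample distributions tends to $2\Phi(1)-1$, where $\Phi$ is the standard normal distribution function. The distance between the two target normals is $2\Phi((n\Gamma)^{-1/2})-1$. Processing the data cannot increase the distance, so $\delta\to0$ forces $n\Gamma\geq1-o(1)$.

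For an application, suppose that an algorithm needs a gradient plus $\normal(0,h^2I)$ noise, as a Langevin step does. Suppose we can draw independent unbiased gradient estimates of length at most 1, with variance at most $\sigma^2$ in each direction. Taking $\gamma=1$, any batch size
\[
n\geq4\sigma^2/h^2+\sqrt{2CL}/h+CL
\]
reproduces the step that uses the exact gradient, up to error $\delta$. Over $k$ such steps, the entire path is reproduced up to error $k\delta$.

\section{Removing the noise}

From a point outside a convex set, nearly symmetric noise has about an even chance of moving further away. This turns the smoothed bound into a bound on the original sum. The argument needs neither independent noise nor noise that is free of the distribution, so an embedding as in~\cite{emz} may offer another route to it.

\begin{theorem}
\label{THM:convex}
Let $S_k=X_1+\cdots+X_k$, where the $X_i$ are martingale differences in $\real^d$ with $|X_i|\leq1$ and $\sum_{i\leq n}\mean[X_iX_i^T\mid\mathcal F_{i-1}]\preceq V$ almost surely, for a fixed matrix $V$. Let $\Gamma$ satisfy~\eqref{EQN:main}, and let $G\sim\normal(0,\Gamma)$. Then for every closed convex set $B$,
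\[
\prob(S_k\notin B\text{ for some }1\leq k\leq n)\leq3\,\prob(G\notin B)+\delta.
\]
\end{theorem}

\begin{proof}
We may assume that $B$ is nonempty. By stopping at the first exit, it is enough to bound $\prob(S_n\notin B)$.

Let $g=\gamma/5$, and draw independent weights from Lemma~\ref{LEM:weights} with $g$ in place of $\gamma$. Given the past, $(\omega_iX_i,\kappa_iX_iX_i^T)$ is neutral at scale $s=1600/g$. Apply Lemma~\ref{LEM:many} with $\delta/4$ and budget $\Gamma_0=(1+g)V+101s^2KI$. For large $C$ we have $\Gamma\succeq(1+2g)\Gamma_0$. With $Z'$ another independent standard normal, put
\[
U=\sum_i(\omega_i-1)X_i+(\Gamma_0-D)_+^{1/2}Z+(\Gamma-\Gamma_0)^{1/2}Z'.
\]
Then $\dtv(S_n+U,G)\leq\delta/4$. Since $\kappa_i\geq1$, we also have $\sum_iX_iX_i^T\preceq\Gamma_0$ except with probability $\delta/4$.

Fix a path with this last property and with $S_n\notin B$. Choose $\theta$ such that $\theta\cdot S_n>\sup_{y\in B}\theta\cdot y$, and let $v^2=2g\,\theta^T\Gamma_0\theta$. The variable $\zeta=\sum_i(\omega_i-1)\,\theta\cdot X_i$ has mean 0 and variance at most $v^2/2$. So its negative part satisfies $\mean\zeta_-\leq v/(2\sqrt2)$. Given the weights, $\theta\cdot U$ is normal with mean $\zeta$ and variance at least $v^2$. Hence, for this path,
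\[
\prob(\theta\cdot U\geq0)\geq\frac12-\frac{\mean\zeta_-}{v\sqrt{2\pi}}\geq\frac12-\frac1{4\sqrt\pi}>\frac13 .
\]
When $\theta\cdot U\geq0$, the point $S_n+U$ is outside $B$. Therefore
\[
\prob(S_n\notin B)\leq\delta/4+3\,\prob(S_n+U\notin B)\leq3\,\prob(G\notin B)+\delta.\qedhere
\]
\end{proof}

In particular, taking $B$ to be a ball in any norm gives
\[
\prob\Big(\max_{k\leq n}\|S_k\|>a\Big)\leq3\,\prob(\|G\|>a)+\delta,
\]
with the same normal vector $G$ for every norm and every threshold $a$.

\end{document}
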